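# The Price of a Learned Flow in Tensor Discriminant Analysis: Per-Entry Likelihood, Minimax Rates, and the Role of Architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semiparametric tensor discriminant analysis Gaussianizes a tensor with $d=d_1\cdots d_M$ entries by a learned flow and then applies a linear rule of CP rank $R$. Existing guarantees need a consistent estimate of the data density, which is out of reach when the flow has more parameters than there are observations. We show that no such estimate is needed. For triangular (autoregressive) flows and a discriminant tensor in generic position, the excess misclassification risk is controlled by the Kullback–Leibler error of the flow *divided by $d$*. With $n$ observations per class, the worst-case minimax excess risk over families of $e^P$ triangular flows is of exact order
$$\min\Big\{1,\ \frac{R\sum_m d_m}{n}+\frac{P}{nd}\Big\}.$$
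No Lipschitz, boundedness or incoherence condition is imposed. The flow therefore costs nothing in rate until $P$ reaches $dR\sum_m d_m$, and classification can be consistent where density estimation is impossible. The term $P/(nd)$ deteriorates to at least $P/n$ under each of four changes: using two RealNVP layers, dropping genericity, modeling only the label given the tensor, or selecting one flow instead of averaging. A convex version of the classifier is consistent and runs in polynomial time given the flow.

## 1 Introduction

A low-rank discriminant makes it possible to classify tensors from far fewer observations than they have entries. Chen, Han and Li (2025) introduced tensor discriminant analysis with a CP low-rank discriminant (CP-TDA). Under a tensor Gaussian mixture model they obtained the minimax excess risk $V/n$, where
$$V=R\sum\nolimits_{m=1}^M d_m .$$
Since real tensors are seldom Gaussian, they also proposed a semiparametric model in which the mixture holds after an unknown invertible flow. This raises a basic question. The discriminant has about $V$ parameters, while a useful flow has vastly more. Does the benefit of low rank survive the cost of learning the flow?

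Their Theorem 4.3 charges the flow a term of order $(\log n/n)^{1/4}$, with the complexity of the flow absorbed in the constant. The proof bounds the total variation distance between the true and fitted latent laws. Any argument of this kind needs a consistent density estimate. Over a family of $e^P$ flows, that generally takes $n\gg P$, and the saving from low rank is then lost.

This paper shows that the true price of a triangular flow is $P/(nd)$. The main tool is an oracle inequality. If $\hat g$ is any triangular flow trained on the first class, a CP head can be fitted on top of it with
$$\text{excess risk}\ \lesssim\ \text{squared CP approximation error}+\frac Vn+\frac{\mathrm{KL}(p_g\|p_{\hat g})}{d}.\tag{1}$$
The last term is the excess log-loss per entry, the scale on which generative models are usually compared. It can tend to zero while the true and fitted densities become mutually singular. The inequality holds on average over the orientation and strength of the discriminant, and hence for most of them.

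Two facts explain the factor $1/d$. A triangular flow is determined by the density it Gaussianizes, and its squared error is at most twice the KL error. A generic discriminant sees only a $1/d$ share of that error.

The difficulty is that the discriminant must be learned from features that are far from Gaussian. Their variance can be huge in some low-rank directions and nearly zero in others. Also, a mean-square bound on the score does not give the same bound on classification risk. We handle both problems by finding the smallest correction that makes a sample of features look Gaussian along low-rank directions, and penalizing discriminants that are sensitive to this correction.

We prove matching lower bounds and show what the gain depends on. It is available for one affine coupling layer and can be lost with two. It is also lost if only the conditional law of the label is modeled. In this sense generative learning of the flow is $d$ times more efficient than discriminative learning.

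### 1.1 Related Work and Our Distinction

**Tensor and semiparametric discriminant analysis.** Pan, Mai and Zhang (2019) study sparse tensor discriminants, and Chen, Han and Li (2025) study CP discriminants. Classical semiparametric LDA transforms each coordinate separately (Lin and Jeon, 2003; Han, Zhao and Liu, 2013). Triangular flows include these transformations and allow general dependence.

**Flows and generative classifiers.** Flow classifiers with Gaussian latent classes appear in Izmailov et al. (2020) and Cai and Wang (2020). Sudakov, Babenko and Baranchuk (2026) give recent empirical results for autoregressive classifiers. Irons et al. (2022) and Wang and Marzouk (2022) study estimation of triangular flows and their densities. Efron (1975) and Ng and Jordan (2001) compare generative and discriminative training of linear rules. Our comparison concerns the nonlinear representation.

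**Guarantees for pretraining.** Saunshi, Malladi and Arora (2021) relate next-word cross-entropy to tasks that can be posed as sentence completion. Ge et al. (2024) analyze likelihood pretraining through total variation. Here the label may depend on every entry, and total variation need not be small. To our knowledge, (1) and the rate $P/(nd)$ are new.

**Borrowed tools.** We use the transport inequality of Talagrand (1996) in its triangular form (see Bogachev, Kolesnikov and Medvedev, 2005), progressive mixtures (Barron, 1987; Yang and Barron, 1999), and local entropy (Birgé, 1983). Projecting a corrupted sample onto a set of well-behaved samples is an idea from robust statistics (Zhu, Jiao and Steinhardt, 2022). We use the residual of that projection as a penalty.

### 1.2 Notation and Paper Organization

We identify $\mathbb R^{d_1\times\cdots\times d_M}$ with $\mathbb R^d$ by vectorization and write $|\cdot|$ for the Frobenius norm. The set of unit tensors of CP rank at most $R$ is $\mathcal U_R$. For $O=(O_1,\dots,O_M)$ with $O_m$ orthogonal, $OU=U\times_{m=1}^MO_m$. We call $O$ *Haar* if the $O_m$ are independent and Haar distributed.

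The standard Gaussian measure on $\mathbb R^d$ is $\gamma$. The univariate normal density and distribution function are $\varphi$ and $\Phi$, and $\sigma(t)=1/(1+e^{-t})$. Throughout, $d_m\ge2$ and $3\le n\le d^A$ for a fixed $A\ge1$. Positive constants $c,C$ depend only on $M$ and $A$.

Section 2 gives the model and the estimator. Section 3 states the upper and lower bounds. Section 4 examines when the factor $1/d$ is lost, and Section 5 concludes. Proofs are in the supplementary material.

## 2 Semiparametric CP-TDA with Triangular Flows

### 2.1 The Model and the Oracle Rule

A *triangular flow* is a Borel map $g:\mathbb R^d\to\mathbb R^d$ whose $i$th entry depends only on $x_{\le i}$ and is, for each $x_{<i}$, an increasing $C^1$ diffeomorphism of $\mathbb R$ in $x_i$. It sends the density
$$p_g(x)=\prod_{i=1}^d p_g(x_i\mid x_{<i}),\qquad p_g(x_i\mid x_{<i})=\varphi(g_i(x))\,\partial_i g_i(x),$$
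to $\gamma$. Examples are entrywise monotone maps, one coupling layer with its passive entries listed first, and masked autoregressive flows of any depth with a common ordering (Papamakarios, Pavlakou and Murray, 2017).

The two classes have equal prior probabilities. We observe $n$ independent tensors from each, where
$$g(X)\mid Y=1\ \sim\ \mathcal N(0,I_d),\qquad g(X)\mid Y=2\ \sim\ \mathcal N(B,I_d).\tag{2}$$
Every law with positive continuous conditional densities has a triangular flow. So the content of (2) is that the second class is a shift of the first in latent coordinates.

Put $s_B(z)=\langle B,z\rangle-|B|^2/2$. The Bayes rule predicts class 2 when $s_B(g(x))\ge0$. We write $\mathcal E(\Upsilon)$ for the misclassification probability of a rule $\Upsilon$ minus that of the Bayes rule.

**Remark 1.** Latent means $\mathcal M_k$ and mode-wise covariances $\Sigma_m=L_mL_m^\top$, with $L_m$ the Cholesky factors, can be absorbed into the flow. The map $(g-\mathcal M_1)\times_mL_m^{-1}$ is again triangular. It turns a discriminant tensor $\mathcal B$ into $B=\mathcal B\times_mL_m^\top$, which has the same CP rank.

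The flow $g$ and a unit tensor $U$, the *shape*, are fixed and unknown. The discriminant is in *generic position*:
$$B=\Delta\,OU,\qquad O\text{ Haar},\quad \Delta\sim\mathrm{Unif}[1,2],\quad\text{independently}.\tag{3}$$
Expectations include $B$. By Markov's inequality, a bound $\mathbb E\mathcal E\le r$ gives $\mathbb E[\mathcal E\mid B]\le r/\alpha$ for all $B$ outside a set of probability $\alpha$. The CP weights and the angles between components belong to the shape and are unrestricted. The CP approximation error is $\beta=\inf_{U'\in\mathcal U_R}|U-U'|$.

### 2.2 Estimation of the Flow

Split the first class into three folds of size $N=\lfloor n/3\rfloor$. The flow is trained on the first fold only, so its error is independent of $B$.

> **Algorithm 1 (Mixture flow).** *Input:* the first fold $X_1,\dots,X_N$ and a finite family $\mathcal G$ of triangular flows.
>
> 1. For $h\in\mathcal G$, set $w_h=\dfrac1N\displaystyle\sum_{k=0}^{N-1}\frac{\prod_{l\le k}p_h(X_l)}{\sum_{h'\in\mathcal G}\prod_{l\le k}p_{h'}(X_l)}$.
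> 2. For a tensor $x$, let $w_h(x_{<i})$ be the probability weights proportional to $w_h\prod_{l<i}p_h(x_l\mid x_{<l})$.
>
> *Output:* $\hat g_i(x)=\Phi^{-1}\big(\sum_h w_h(x_{<i})\,\Phi(h_i(x))\big)$ for $i\le d$.

The output is the triangular flow of the density $\sum_hw_hp_h$. Its weights keep updating as it reads the entries of a new tensor.

### 2.3 Estimation of the CP Low-Rank Discriminant

Let $\delta=\sqrt{V/N}$. Let $\Theta$ be the set of products $\Delta'U'$, where $U'$ ranges over a maximal $\delta$-separated subset of $\mathcal U_R$ and $\Delta'$ over $\{1,1+\delta,\dots\}\cap[1,2]$. The function
$$\psi(s,h)=|h|\,\mathbb 1\{|s|<6|h|\}$$
measures the harm that a perturbation $h$ can do to the sign of a score $s$.

Call $(z_1,\dots,z_N)$ *regular* for a finite set of tensors if all $B',B''$ in that set satisfy
$$\frac1N\sum_i\big\{\sigma(s_{B'}(z_i))-\sigma(s_{B''}(z_i))\big\}^2\ge c_0|B'-B''|^2,\tag{4}$$
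$$\frac1N\sum_i\psi\big(s_{B'}(z_i),\,s_{B''}(z_i)-s_{B'}(z_i)\big)\le 2C_0|B'-B''|^2.\tag{5}$$
Here $c_0=\sigma'(8)^2/32$, and $C_0$ is the numerical constant of Lemma C.5.

Let $\mathcal K$ be the set of configurations that are regular for $O'\Theta$ with probability at least $1-1/N$ over a Haar $O'$. This set is closed, by lower semicontinuity of $\psi$ and Fatou's lemma. For small $\delta$ it contains most Gaussian samples. If it is empty, the algorithm returns an arbitrary rule.

> **Algorithm 2 (Penalized CP head).** *Input:* a map $\hat g$, the second and third folds, and $N$ observations from class 2.
>
> 1. Let $\hat z_1,\dots,\hat z_N$ be the images of the second fold under $\hat g$. Choose $(\tilde z_i)\in\mathcal K$ minimizing $\sum_i|\hat z_i-\tilde z_i|^2$, and put $\tilde e_i=\hat z_i-\tilde z_i$.
> 2. Set $\mathrm{pen}(B')=\frac1N\sum_i\big\{\langle B',\tilde e_i\rangle^2+\psi(s_{B'}(\tilde z_i),\langle B',\tilde e_i\rangle)\big\}$.
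> 3. Let $L(B')$ be the average of $\{Y-1-\sigma(s_{B'}(\hat g(X)))\}^2$ over the third fold and the class 2 observations.
> 4. Draw an independent Haar $O'$, and let $\hat B$ minimize $L+\mathrm{pen}$ over $O'\Theta$.
>
> *Output:* the rule $\hat\Upsilon$ that predicts class 2 when $s_{\hat B}(\hat g(x))\ge0$.

The algorithm does not need to know the accuracy of $\hat g$.

## 3 Theoretical Analysis of Semiparametric CP-TDA

**Oracle inequality.** The first result holds however the flow was trained.

**Theorem 3.1 (Per-entry error controls classification).** *Assume (2) and (3), with $g$ any Borel bijection and $U$ any unit tensor. Let $\hat g$ be a random Borel map independent of the pair formed by $B$ and the data used in Algorithm 2. Put*
$$\kappa=d^{-1}\,\mathbb E|\hat g(X)-g(X)|^2,$$
*where $X$ is a new observation from class 1. Then*
$$\mathbb E\,\mathcal E(\hat\Upsilon)\le C\Big(\beta^2+\frac Vn+\kappa\Big).$$
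*If $g$ and $\hat g$ are triangular flows, then $\kappa\le 2\,\mathbb E\,\mathrm{KL}(p_g\|p_{\hat g})/d$.*

**Minimax rate.** Combining the two algorithms gives a bound in which the true flow need not belong to the family.

**Theorem 3.2 (Upper bound of misclassification rate).** *Let $g$ be any triangular flow, and let $\mathcal G$ be any family of at most $e^P$ triangular flows. Algorithms 1 and 2 satisfy*
$$\mathbb E\,\mathcal E(\hat\Upsilon)\le C\Big(\beta^2+\frac Vn+\frac P{nd}+\min_{h\in\mathcal G}\frac{\mathrm{KL}(p_g\|p_h)}d\Big).$$

Define $\mathfrak M_n(\mathcal G)=\inf_{\Upsilon}\sup_{g\in\mathcal G,\,U\in\mathcal U_R}\mathbb E\,\mathcal E(\Upsilon)$, with the infimum over all procedures based on both samples.

**Theorem 3.3 (Lower bound of misclassification rate).** *Let $P\ge1$, $R\le d/\max_md_m$ and $d\ge d_0(M)$. There is a family $\mathcal G$ of at most $e^P$ triangular flows, each a single smooth coupling layer, with*
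$$\mathfrak M_n(\mathcal G)\ge c\min\Big\{1,\frac Vn+\frac P{nd}\Big\}.$$
*Hence, over triangular families,*
$$\sup_{|\mathcal G|\le e^P}\mathfrak M_n(\mathcal G)\ \asymp\ \min\Big\{1,\ \frac{R\sum_md_m}n+\frac P{nd}\Big\}.$$

The parametric CP-TDA rate is thus retained whenever $P\lesssim dV$. For a network stored in finite precision, $P$ is at most its number of bits. Chen, Han and Li (2025) use features of size $64\times32\times32$. At rank 8 this gives $V=1024$, while $dV\approx6.7\times10^7$.

**Remark 2 (Nonparametric flows).** Let $g_i(x)=x_i-f_i(\tanh x_{\mathrm{pa}(i)})$. Here $\mathrm{pa}(i)$ is an unknown set of at most $k$ earlier entries, and $f_i$ lies in a Hölder ball of smoothness $s$. Sup-norm $\epsilon$-nets give $\mathrm{KL}/d\le\epsilon^2/2$ with $P\lesssim d(\epsilon^{-k/s}+k\log d)$. Up to constants depending on $k$ and $s$, the flow then costs
$$n^{-2s/(2s+k)}+\frac{k\log d}{n}.$$
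If the parents are known and the $f_i$ coincide, as in a convolutional flow, it costs $(nd)^{-2s/(2s+k)}$.

**Remark 3 (No density estimate is needed).** Consider the family in Theorem 3.3 with $V\ll n$ and $\max(n,d)\ll P\ll nd$. The excess risk tends to zero. However, two independent posterior draws of the flow differ in a constant fraction of their parameters. On a set of first entries with constant probability, their class 1 conditional laws are Gaussians with means of order $\sqrt{P/n}$ apart. So no density estimator is consistent in total variation.

**A polynomial-time head.** Algorithms 1 and 2 are exhaustive. For any fitted flow, a convex head gives consistency at a slower rate.

Fix $S\subset\{1,\dots,M\}$ and unfold tensors into $d_S\times d_{S^c}$ matrices, where $d_S=\prod_{m\in S}d_m$. Clip the singular values of each $\hat g(X)$ at $2(\sqrt{d_S}+\sqrt{d_{S^c}})$, in both training and prediction. On the data of Step 3, run logistic regression with coefficient of nuclear norm at most $2\sqrt R$ and intercept in $[-2,2]$.

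**Theorem 3.4 (Convex head).** *In the setting of Theorem 3.1 with $U\in\mathcal U_R$, this rule satisfies*
$$\mathbb E\,\mathcal E\le C\Big(\kappa+\sqrt{R(d_S+d_{S^c})\log d/n}\Big)^{2/3}.$$

It is consistent once $\kappa\to0$ and $n\gg R(d_S+d_{S^c})\log d$. Up to the logarithm, this is the sample size that the initialization bound of Chen, Han and Li (2025) asks for with exactly Gaussian data at bounded signal-to-noise ratio.

## 4 Limits of Representation Synergy

Four features of our setting are each needed for the factor $1/d$.

**Theorem 4.1.** *Let $P\ge1$ and $d\ge d_0(M)$. In each situation below, there is a family $\mathcal G$ of at most $e^P$ smooth flows for which every allowed procedure has worst-case expected excess risk at least $c\min\{1,P/n\}$. This holds even if $B$ has rank one and is known.*

*(i) **Two coupling layers.** Model (2)–(3) holds, and each flow is a two-layer Tensor RealNVP with identity mixers.*

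*(ii) **Fixed orientation.** The flows are triangular, and (3) is replaced by one particular fixed $B$.*

*(iii) **Discriminative modeling.** The flows are triangular and (3) holds, but the class densities may be any pair with likelihood ratio $\exp\{s_B(g(x))\}$.*

*(iv) **Selecting one flow.** The flows are triangular and (2)–(3) hold, but the procedure must threshold a linear function of $\hat g(x)$ for some $\hat g\in\mathcal G$.*

Two coupling layers can implement a rotation. This moves the decision boundary and leaves the class 1 density unchanged, which is the mechanism in (i).

Part (iv) covers every method that trains a single flow from the family and attaches a linear head, including maximum likelihood. A selected flow can be wrong on all entries of a tensor of a kind not seen in training. The mixture flow corrects itself after reading the first few entries. Parts (i)–(iv) are worst-case statements, and Theorem 3.1 still applies to any selected flow whose $\kappa$ is small.

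## 5 Conclusion

For a generic discriminant, each tensor contributes $d$ observations toward learning a triangular flow and one toward learning the head. This gives the minimax rate $V/n+P/(nd)$ and explains how a low-rank head can remain useful on top of a very large representation.

Our results concern two balanced classes at bounded signal-to-noise ratio, with any encoder held fixed. It remains open whether the optimal rate can be reached in polynomial time when $n$ is large enough, and which structured families of flows give the factor $1/d$ at every orientation.

## References

Barron, A. R. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*. Springer.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.

Bogachev, V. I., Kolesnikov, A. V. and Medvedev, K. V. (2005). Triangular transformations of measures. *Sb. Math.* 196.

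Cai, Y. and Wang, D. (2020). Deep generative LDA. arXiv:2010.16138.

Chen, E., Han, Y. and Li, J. (2025). High-dimensional tensor discriminant analysis: Low-rank discriminant structure, representation synergy, and theoretical guarantees. arXiv:2512.12122.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* 6.

Efron, B. (1975). The efficiency of logistic regression compared to normal discriminant analysis. *JASA* 70.

Ge, J., Tang, S., Fan, J. and Jin, C. (2024). On the provable advantage of unsupervised pretraining. *ICLR*.

Han, F., Zhao, T. and Liu, H. (2013). CODA: High dimensional copula discriminant analysis. *JMLR* 14.

Irons, N. J., Scetbon, M., Pal, S. and Harchaoui, Z. (2022). Triangular flows for generative modeling: Statistical consistency, smoothness classes, and fast rates. *AISTATS*.

Izmailov, P., Kirichenko, P., Finzi, M. and Wilson, A. G. (2020). Semi-supervised learning with normalizing flows. *ICML*.

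Lin, Y. and Jeon, Y. (2003). Discriminant analysis through a semiparametric model. *Biometrika* 90.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.

Ng, A. Y. and Jordan, M. I. (2001). On discriminative vs. generative classifiers. *NeurIPS*.

Pan, Y., Mai, Q. and Zhang, X. (2019). Covariate-adjusted tensor classification in high dimensions. *JASA* 114.

Papamakarios, G., Pavlakou, T. and Murray, I. (2017). Masked autoregressive flow for density estimation. *NeurIPS*.

Saunshi, N., Malladi, S. and Arora, S. (2021). A mathematical exploration of why language models help solve downstream tasks. *ICLR*.

Sudakov, I., Babenko, A. and Baranchuk, D. (2026). Revisiting autoregressive models for generative image classification. arXiv:2603.19122.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

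Wang, S. and Marzouk, Y. (2022). On minimax density estimation via measure transport. arXiv:2207.10231.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. AMS* 133.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.

Zhu, B., Jiao, J. and Steinhardt, J. (2022). Generalized resilience and robust statistics. *Ann. Statist.* 50.

---

# Supplementary Material

In latent coordinates, let $\mu=\frac12(1+e^{s_B})\gamma$ be the law of a test point and $\eta=\sigma(s_B)$ its posterior probability of class 2. If $D$ is the set on which a rule differs from the Bayes rule, then
$$\mathcal E=\int_D|2\eta-1|\,d\mu=\frac12\int_D|e^{s_B}-1|\,d\gamma\ \ge\ \frac14\int_D\min(|s_B|,1)\,d\gamma.\tag{6}$$

## A Proofs for Theorems in Section 3

### A.1 Proof of Theorem 3.1

The last assertion is Lemma C.1. For the first, condition on $\hat g$ and put $e(z)=\hat g(g^{-1}(z))-z$. The bound is linear in $\kappa$, so we may take $\kappa=d^{-1}\int|e|^2d\gamma<\infty$. We may also assume that $\delta$ is below a small constant, since $\mathcal E\le1$.

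**Step I: the correction.** Let $z_1,\dots,z_N$ be the true latent values of the second fold, so that $\hat z_i=z_i+e(z_i)$. By Lemma C.6, $(z_i)\in\mathcal K$ with probability at least $1-C/N$. In that case
$$\sum_i|\tilde e_i|^2\le\sum_i|e(z_i)|^2.\tag{7}$$
Let $\Omega$ be the event that $(z_i)\in\mathcal K$ and $(\tilde z_i)$ is regular for $O'\Theta$. The correction is computed without $O'$, so $\mathbb P(\Omega^c)\le C/N$.

**Step II: a good comparison point.** Let $\pi$ map a tensor to a nearest point of the net of $\mathcal U_R$, and let $\Delta_0$ be a grid point nearest to $\Delta$. Define
$$U_0=O'\pi(O'^{-1}OU),\qquad B_0=\Delta_0U_0\in O'\Theta .$$
Then $|B_0-B|\le2\beta+3\delta$. Since $O'^{-1}O$ is independent of $O'$, the law of $U_0$ is a mixture of Haar rotations of unit tensors, and Lemma C.2 applies to it. Moreover, $U_0$, $\Delta$ and the second fold are independent.

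Fix $z,v\in\mathbb R^d$ and put $h=\langle U_0,v\rangle$. The indicator in $\psi(s_{B_0}(z),\langle B_0,v\rangle)$ requires $|\Delta_0-2\langle U_0,z\rangle|<12|h|$. Given $U_0$, this has probability at most $24|h|+2\delta$. Hence
$$\mathbb E\big[\langle B_0,v\rangle^2+\psi(s_{B_0}(z),\langle B_0,v\rangle)\big]\le C(|v|^2/d+\delta^2).\tag{8}$$
Together with (7), this gives
$$\mathbb E[\mathrm{pen}(B_0)\mathbb 1_\Omega]\le\mathbb E[\mathrm{pen}(B_0)\mathbb 1\{(z_i)\in\mathcal K\}]\le C(\kappa+\delta^2).\tag{9}$$

Write $f_{B'}(z)=\sigma(s_{B'}(z+e(z)))$, and define
$$a_0=\|f_{B_0}-\eta\|_{L^2(\mu)},$$
$$\omega=\frac1N\sum_i\Big\{\psi\big(s_B(z_i),s_{B_0}(z_i)-s_B(z_i)\big)+\psi\big(s_{B_0}(z_i),\langle B_0,e(z_i)\rangle\big)\Big\}.$$
Lemma C.5 bounds the mean of the first part of $\omega$, and (8) bounds that of the second. For $a_0$ we have
$$a_0^2\le C|B_0-B|^2+C\int(1+e^{s_B})\min\{1,\langle B_0,e\rangle^2\}\,d\gamma .$$
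For fixed $z$, apply Cauchy–Schwarz over $(B,O')$ and the fourth moment bound of Lemma C.2. The expected integrand is at most $C(1+W(z))\min\{1,|e(z)|^2/d\}$, with $W$ as in Lemma C.3. That lemma and $d^{-A}\le1/n$ give
$$\mathbb E[a_0^2+\omega]\le C(\beta^2+\delta^2+\kappa).\tag{10}$$

**Step III: deviations.** Condition on $(B,O')$. For $B'\in O'\Theta$, put
$$\rho(B')=|B'-B_0|,\qquad q(B')=\|f_{B'}-f_{B_0}\|_{L^2(\mu)}.$$
Let $\ell_{B'}(z)$ equal $\min(|s_B(z)|,1)$ if the scores $s_B(z)$ and $s_{B'}(z+e(z))$ give different labels, and zero otherwise.

The set $O'\Theta$ is $\delta$-separated. By Lemma C.4, at most $(2j)^{CV}$ of its points have $\rho\le j\delta$. So for each $\alpha>0$,
$$\sum_{B'}e^{-\alpha N\rho(B')^2}\le\sum_{j\ge1}\big\{(2j)^Ce^{-\alpha(j-1)^2}\big\}^V\le e^{C_\alpha V}.$$
Set $r_t(B')=\alpha\rho(B')^2+(C_\alpha V+t)/N$, so that $\sum_{B'}e^{-Nr_t(B')}\le e^{-t}$. By Bernstein's inequality and a union bound, with probability at least $1-3e^{-t}$ every $B'$ satisfies
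$$L(B')-L(B_0)\ge\tfrac14q(B')^2-2a_0^2-Cr_t(B'),\tag{11}$$
$$\frac1N\sum_i(f_{B'}-f_{B_0})^2(z_i)\le4q(B')^2+Cr_t(B'),\tag{12}$$
$$\int\ell_{B'}\,d\gamma\le\frac2N\sum_i\ell_{B'}(z_i)+Cr_t(B').\tag{13}$$
The constants $C$ here do not depend on $\alpha$.

For (11), the left side has mean $\|f_{B'}-\eta\|^2_{L^2(\mu)}-a_0^2\ge q^2/2-2a_0^2$, and its summands are bounded by $2|f_{B'}-f_{B_0}|\le2$. In (12) and (13) the summands lie in $[0,1]$, and (12) uses $\gamma\le2\mu$.

From now on, let $t$ be the least nonnegative number for which (11)–(13) hold for all $B'$. Then $\mathbb Et\le3$.

**Step IV: localization.** Work on $\Omega$, and evaluate $\rho$, $q$ and $r_t$ at $\hat B$. Minimality and (11) give
$$\tfrac14q^2+\mathrm{pen}(\hat B)\le2a_0^2+\mathrm{pen}(B_0)+Cr_t .$$
Apply (4) to $(\tilde z_i)$, replace $\tilde z_i$ by $\hat z_i$ using that $\sigma$ is Lipschitz, and then apply (12). This gives
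$$\rho^2\le C\{q^2+\mathrm{pen}(\hat B)+\mathrm{pen}(B_0)+r_t\}.$$
Thus $\rho^2+q^2+\mathrm{pen}(\hat B)\le C_1\{a_0^2+\mathrm{pen}(B_0)+r_t\}$, with $C_1$ independent of $\alpha$. Choose $\alpha=1/(2C_1)$ and absorb the term $\alpha\rho^2$:
$$\rho^2+q^2+\mathrm{pen}(\hat B)\le C\{a_0^2+\mathrm{pen}(B_0)+(V+t)/N\}.\tag{14}$$

**Step V: the decision boundary.** For each $i$, consider the six numbers
$$s_B(z_i),\quad s_{B_0}(z_i),\quad s_{B_0}(\hat z_i),\quad s_{B_0}(\tilde z_i),\quad s_{\hat B}(\tilde z_i),\quad s_{\hat B}(\hat z_i).$$
Let $m$ be the largest absolute increment between neighbors. If the first and last numbers give different labels, then $m>0$ and zero lies between them. All six then have absolute value at most $5m$. So $\psi(s,h)=m$ when $h$ is the largest increment and $s$ is either of its endpoints.

It follows that $\ell_{\hat B}(z_i)$ is at most five times the sum of the five terms $\psi(s,h)$, for any choice of endpoints. Averaged over $i$, the first two terms form $\omega$. The third and fifth are bounded by the penalties, and the fourth is bounded by (5). Therefore
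$$\frac1N\sum_i\ell_{\hat B}(z_i)\le5\{\omega+\mathrm{pen}(B_0)+2C_0\rho^2+\mathrm{pen}(\hat B)\}.\tag{15}$$

Split the first integral in (6). On $D\cap\{|s_B|>1\}$ we have $|f_{\hat B}-\eta|\ge\sigma(1)-1/2$. On $\{|s_B|\le1\}$ we have $d\mu/d\gamma\le2$ and $|2\eta-1|\le|s_B|/2$. Using (13)–(15), we obtain on $\Omega$
$$\mathcal E(\hat\Upsilon)\le C(q^2+a_0^2)+\int\ell_{\hat B}\,d\gamma\le C\{a_0^2+\omega+\mathrm{pen}(B_0)+(V+t)/N\}.$$
Take expectations and use (9), (10) and $\mathbb P(\Omega^c)\le C/N$. ∎

### A.2 Proof of Theorem 3.2

Let $Q=|\mathcal G|^{-1}\sum_hp_h^{\otimes N}$. The density $p_{\hat g}$ is the average of the $N$ one-step predictive densities of $Q$. Convexity and the chain rule give, for each $h\in\mathcal G$,
$$\mathbb E\,\mathrm{KL}(p_g\|p_{\hat g})\le\frac1N\mathrm{KL}(p_g^{\otimes N}\|Q)\le\mathrm{KL}(p_g\|p_h)+\frac PN .$$
The second inequality uses $Q\ge e^{-P}p_h^{\otimes N}$. Now apply Theorem 3.1. ∎

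### A.3 Proof of Theorem 3.3

**Step I: the discriminant.** Fix and reveal a flow, which reduces the problem to $g=\mathrm{id}$. Suppose $d_1$ is the largest dimension, and put $k=Rd_1\ge V/M$. Tensors whose mode-1 unfolding is supported on its first $R$ columns have CP rank at most $R$ and form a $k$-dimensional space. Draw $U$ uniformly from its unit sphere, and reveal $O$.

In a known $k$-dimensional space, $B$ then has density at most the reciprocal volume of the unit ball. Its differential entropy is therefore at least $\frac k2\log(4/k)$. Its mutual information with the data is at most $\frac k2\log(1+4n/k)$. Since the Gaussian law maximizes entropy for a given second moment, every estimator satisfies
$$\mathbb E|\tilde B-B|^2\ge\frac2{\pi e}\,(1+4n/k)^{-1}.$$

Let $H_B=\{s_B\ge0\}$. For norms in $[1,2]$ we have $\gamma(H_B\triangle H_{B'})\ge c|B-B'|$. Indeed, the difference in mass of the half-spaces controls the difference in norms. At equal norms, their symmetric difference is a planar double wedge of mass at least a constant times the angle. The triangle inequality combines the two bounds.

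Given a classifier, choose $\tilde B$ with norm in $[1,2]$ so that $H_{\tilde B}$ is closest in $\gamma$-measure to its class 2 region. Since $s_B$ has bounded density, (6) gives $\gamma(D)\le C\sqrt{\mathcal E}$. Hence $|\tilde B-B|^2\le C\mathcal E$, and $\mathfrak M_n(\mathcal G)\ge c\min\{1,V/n\}$ for every nonempty $\mathcal G$.

**Step II: the flow.** Write $x=(u,x')$ and $B=(B_1,b)$, separating the first entry. Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to one on $[1/3,2/3]$. For $j\le J$, put $\chi_j(u)=\chi(Ju-j+1)$. We call $\{\chi_j=1\}$ the $j$th plateau.

**Lemma A.1.** *There are numerical constants $c,\tau_0>0$ with the following property. Let $B$ be known, with $1\le|B|\le2$ and $|b|\ge1/2$. Let $v_1,\dots,v_k\in\mathbb R^{d-1}$ be orthonormal, with $b$ in their span. Let $J\le n$ and $0<\tau\le\tau_0\sqrt{J/n}$. For independent uniform signs $\theta_{ij}$, put*
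$$g_\theta(u,x')=\Big(u,\ x'-\tau\sum_{i\le k}\sum_{j\le J}\theta_{ij}\chi_j(u)v_i\Big).$$
*Then every procedure has average excess risk at least $c\tau^2$ under (2).*

*Proof.* Different $\theta$ can give nearly singular test laws, so we treat the test tensor as additional data. By (6), we may draw it from class 1 and charge $\min(|s|,1)$ for disagreeing with the sign of its true score $s$.

Its first entry $u$ lies on some plateau $j$ with probability at least $c$. Condition on $u$, on the first entries $u_l$ of the training tensors, and on the signs of the other plateaus. Write $\theta_i=\theta_{ij}$, $b_i=\langle b,v_i\rangle$ and $\lambda^2=\tau^2\sum_l\chi_j(u_l)^2$. Since $\mathbb E\lambda^2\le\tau_0^2$, we may restrict to the event $\lambda^2\le2\tau_0^2$, which has probability at least $1/2$.

The training data reduce to independent $T_i\sim\mathcal N(\lambda\theta_i,1)$. The test tensor provides $x_i=\tau\theta_i+z_i$, with independent standard normal $z_i$. Its score is $s=\sum_ib_iz_i+t$, where $t=B_1u-|B|^2/2$ and $|t|\le4$. The signs remain independent under the posterior. Their means before and after seeing the test tensor are
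$$m_i^0=\tanh(\lambda T_i),\qquad m_i=\tanh(\lambda T_i+\tau x_i).$$
Write $s=\bar s-\tau\zeta$, where $\zeta=\sum_ib_i(\theta_i-m_i)$ and $\bar s=\sum_ib_i(x_i-\tau m_i)+t$ is observable. Then $\bar s=s_1-s_2$, with
$$s_1=\sum_ib_iz_i+t+\tau\sum_ib_i(\theta_i-m_i^0),\qquad s_2=\tau\sum_ib_i(m_i-m_i^0).$$

Suppose the observations satisfy $\sum_ib_i^2m_i^2\le|b|^2/2$. Under the posterior, $\zeta$ is then centered, with variance at least $1/8$ and bounded fourth moment. So $\mathbb E\zeta_+=\mathbb E\zeta_-\ge c$. By the Paley–Zygmund inequality, there is a numerical $\epsilon\in(0,1)$ such that $\zeta>3\epsilon$ and $\zeta<-3\epsilon$ each have posterior probability at least $\epsilon$. If also $|\bar s|\le2\epsilon\tau$, either prediction has posterior loss at least $\epsilon^2\tau$. It remains to show that these two conditions hold together with probability at least $c\tau$.

For small $\tau_0$, Markov's inequality shows that the event
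$$\sum_ib_i^2(m_i^0)^2\le|b|^2/8,\qquad \Big|\tau\sum_ib_i(\theta_i-m_i^0)\Big|\le1$$
has probability at least $1/2$. Given $(\theta,T)$ in this event, $s_1$ is Gaussian with bounded mean and standard deviation in $[1/2,2]$. So this event and $|s_1|\le\epsilon\tau$ hold together with probability at least $c\epsilon\tau$.

The summands of $s_2$ are independent and centered, and $|m_i-m_i^0|\le\tau|x_i|$. Hence
$$\mathbb P(|s_2|>\epsilon\tau)\le8\tau^2/\epsilon^2,\qquad \mathbb P\Big(\tau^2\sum_ib_i^2x_i^2>|b|^2/8\Big)\le16\tau^2 .$$
For small $\tau_0$, removing these two events leaves probability at least $c\epsilon\tau/2$. Both conditions hold on what remains. ∎

If $P<d$, then $P/(nd)\le V/n$ and Step I suffices. Otherwise apply Lemma A.1 with the standard basis of $\mathbb R^{d-1}$, $J=\min\{n,\lfloor P/d\rfloor\}$ and $\tau=\tau_0\sqrt{J/n}$. The family does not depend on $B$ and has at most $2^{Jd}\le e^P$ members. Since $\mathbb EB_1^2\le4/d$, we have $|b|\ge1/2$ with probability at least $1/2$. This gives the lower bound $c\min\{1,P/(nd)\}$. Combine it with Step I and Theorem 3.2. ∎

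### A.4 Proof of Theorem 3.4

Condition on $\hat g$. Clipping is the Euclidean projection $\Pi$ onto the spectral-norm ball of radius $\lambda=2(\sqrt{d_S}+\sqrt{d_{S^c}})$. The error $\bar e(z)=\Pi(z+e(z))-z$ therefore satisfies
$$|\bar e(z)|\le|e(z)|+|\Pi z-z|,\qquad |\bar e(z)|\le4\sqrt d+|z| .$$
Under $\gamma$, the spectral norm of the unfolding exceeds $\lambda/2+t$ with probability at most $e^{-t^2/2}$. This gives $\int|\Pi z-z|^2d\gamma\le2de^{-\sqrt d}$. So $F=|\bar e|^2/d$ satisfies $\int F\,d\gamma\le C(\kappa+1/n)$ and $\int F^2d\gamma\le C$. As in Step II of Section A.1, Lemmas C.2 and C.3 yield
$$\mathbb E\int\langle B,\bar e\rangle^2d\mu\le C(\kappa+1/n).$$

The coefficient $B$ with intercept $-|B|^2/2$ is feasible. Its logistic risk exceeds the Bayes logistic risk by at most $\frac18\int\langle B,\bar e\rangle^2d\mu$.

For $2N$ matrices of spectral norm at most $\lambda$, the Rademacher average has expected spectral norm at most $C\lambda\sqrt{\log d/N}$ (Tropp, 2015, Theorem 4.1.1). Symmetrization and contraction then bound the expected uniform deviation of the logistic loss over the feasible set by $C\lambda\sqrt{R\log d/n}$. By Pinsker's inequality, the fitted posterior $\hat\eta$ satisfies
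$$\mathbb E\|\hat\eta-\eta\|_{L^2(\mu)}^2\le C\big(\kappa+\lambda\sqrt{R\log d/n}\big).$$
Finally, $\mu(|\eta-1/2|\le t)\le Ct$, so (6) gives $\mathcal E\le Ct^2+2\|\hat\eta-\eta\|^2_{L^2(\mu)}/t$ for every $t>0$. Optimize over $t$ and use Jensen's inequality. ∎

## B Proof of Theorem 4.1

Let $J=\min\{n,\lfloor P\rfloor\}$, and let $\theta\in\{\pm1\}^J$ be uniform. Each family below has $2^J\le e^P$ members. Under (3), take $U$ of rank one. For large $d$, the first two entries of $B$ are at most $1/4$ in absolute value with probability close to one. We restrict to that event.

**(i)** Keep the first entry $u$ passive, and also the second entry if $d$ is even. Arrange the other entries in pairs $(p,q)$. Let $g_\theta$ rotate every pair by the angle $a=\tau\sum_j\theta_j\chi_j(u)$, where $\tau=c\sqrt{J/n}$. This is the composition of the two affine coupling layers
$$p'=p\cos a-q\sin a,\qquad q'=q/\cos a+p'\tan a .$$
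Class 1 has law $\gamma$ for every $\theta$. Flipping $\theta_j$ changes the training law by a KL divergence of at most $8n\tau^2/J$. For small $c$, the two training laws are within $1/2$ in total variation.

Let $x'$ and $b$ now denote the paired entries of $x$ and $B$. Let $b^\perp$ be $b$ with each pair turned by a right angle. On plateau $j$, the two possible scores are $s_0\pm\sin\tau\,\langle b^\perp,x'\rangle$. Given $u$, under class 1, the variables $s_0$ and $\langle b^\perp,x'\rangle$ are independent Gaussians. Their means are bounded, and their variances are bounded above and below.

With probability at least $c\tau$, we have $|s_0|\le\tau/4$ and $|\langle b^\perp,x'\rangle|\ge1$. The two scores then have opposite signs and magnitudes at least $\tau/4$. At such a point, the error probabilities of any procedure under $\theta_j=\pm1$ sum to at least $1/2$. Summing (6) over the plateaus gives $c\tau^2$.

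**(ii)** Take $B=\mathbf e_d$, the last standard basis tensor. Apply Lemma A.1 with the single direction $v_1=b$ and $\tau=\tau_0\sqrt{J/n}$.

**(iii)** Take
$$g_\theta(x)=x-\tau\sqrt d\sum_j\theta_j\chi_j(u)\,\mathbf e_d,\qquad\tau=c\sqrt{J/n}.$$
Consider the flow of Lemma A.1 with the single direction $v_1=\mathrm{sign}(B_d)\,b/|b|$ and amplitude $\tau'=\tau\sqrt d\,|B_d|/|b|$. It has the same score $s_B\circ g$, so its pair of class densities is allowed.

The quantity $\sqrt d\,|B_d|/\Delta$ is a product of $M$ independent normalized coordinates of uniform unit vectors. By the Markov and Paley–Zygmund inequalities, each factor lies in $[1/4,4]$ with probability at least $1/5$. So $\tau'\asymp\tau$ with probability bounded below, and Lemma A.1 applies for small $c$.

**(iv)** Use the narrower bumps $\chi_j(u)=\chi(nu-j+1)$ for $j\le J$, and put
$$g_\theta(u,x')=\big(u,\ 2^{\sum_j\theta_j\chi_j(u)}x'\big).$$
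With probability at least $1/5$, no training tensor has its first entry in the support of $\chi_j$. On that event the fitted rule is independent of $\theta_j$.

For $u$ on plateau $j$, the class 2 region of the rule has the form $\{\langle w,x'\rangle\ge t\}$, with $|w|=1$ and $t\in[-\infty,\infty]$. Its conditional probability under class 1 is $1-\Phi(2^{\theta_j}t)$. The Bayes region has conditional probability $1-\Phi(t^*)$, where
$$t^*=(|B|^2/2-B_1u)/|b|\in[1/8,3].$$
At least one of $2t$ and $t/2$ differs from $t^*$ by $t^*/2$ or more. For that sign of $\theta_j$, the two rules disagree with conditional probability at least $c$. The score has bounded conditional density, so the conditional loss in (6) is also at least a constant. The plateaus have total mass at least $cJ/n$. ∎

## C Technical Lemmas

**Lemma C.1 (Triangular transport inequality).** *For triangular flows $g$ and $h$,*
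$$\int|h-g|^2p_g\le2\,\mathrm{KL}(p_g\|p_h).$$

*Proof.* Let $X\sim p_g$ and condition on $X_{<i}$. Then $g_i(X)$ is standard normal. Let $\nu$ be the conditional law of $h_i(X)$. Both variables are increasing functions of $X_i$, so they form an optimal quadratic coupling. Talagrand's inequality $W_2^2(\nu,\mathcal N(0,1))\le2\,\mathrm{KL}(\nu\|\mathcal N(0,1))$ bounds their mean squared difference.

KL divergence is invariant under the bijection $h_i(X_{<i},\cdot)$. So the last divergence equals $\mathrm{KL}(p_g(\cdot\mid X_{<i})\|p_h(\cdot\mid X_{<i}))$. Take expectations and sum over $i$ by the chain rule. ∎

**Lemma C.2.** *For a unit tensor $U$, a fixed $v$ and a Haar $O$,*
$$\mathbb E\langle OU,v\rangle^2=|v|^2/d,\qquad\mathbb E\langle OU,v\rangle^4\le9^M|v|^4/d^2.$$

*Proof.* The entries of $O_m$ are uncorrelated with variance $1/d_m$, which gives the identity.

By the singular value decomposition, a linear form $f$ in $O_m$ has the law of $\sum_ia_i(O_m)_{ii}$. This law is unchanged when the terms are given independent random signs. Also $\mathbb E(O_m)_{11}^4\le3/d_m^2$. Hence
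$$\mathbb Ef^4\le3\,\mathbb E\Big(\sum_ia_i^2(O_m)_{ii}^2\Big)^2\le9(\mathbb Ef^2)^2 .$$
Apply this one mode at a time, using Minkowski's integral inequality. ∎

**Lemma C.3.** *Under (3), let $W(z)=(\mathbb E\,e^{2s_B(z)})^{1/2}$. Every $F\ge0$ satisfies*
$$\int WF\,d\gamma\le C\int F\,d\gamma+Cd^{-A}\Big(\int F^2d\gamma\Big)^{1/2}.$$

*Proof.* Put $G_a(z)=\mathbb E\,e^{s_{aB}(z)}$, so that $W^2\le e^4G_2$. Let $B'$ be an independent copy of $B$. By sign symmetry, the bound $|\langle B,B'\rangle|\le4$ and Lemma C.2,
$$\|G_a-1\|_{L^2(\gamma)}^2=\mathbb E\cosh(a^2\langle B,B'\rangle)-1\le C_a/d .$$
The Ornstein–Uhlenbeck operator with correlation $r$ sends $G_a$ to $G_{ra}$. For $r=(q-1)^{-1/2}$ it is a contraction from $L^2(\gamma)$ to $L^q(\gamma)$ (Nelson, 1973). Taking $q=4A$, we obtain
$$\int_{\{G_2>2\}}G_2\,d\gamma\le2\int|G_2-1|^qd\gamma\le Cd^{-2A}.$$
Use the bound $W\le C$ on $\{G_2\le2\}$, and Cauchy–Schwarz on its complement. ∎

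**Lemma C.4.** *For $0<\epsilon\le1$, an $\epsilon$-separated set of tensors of CP rank at most $2R$ and norm at most one has at most $(2/\epsilon)^{CV}$ elements.*

*Proof.* We follow the packing argument of Dudley (1978). First take $K\ge2$ separated unit tensors. A Gaussian linear form gives a fixed pair of them different signs with probability at least $\epsilon/\pi$. So some $k=\lceil2\pi\epsilon^{-1}\log K\rceil$ linear forms give all $K$ tensors distinct strict sign patterns.

These forms are polynomials of degree $M$ in the $2V$ entries of the CP factors. Warren (1968) shows that $k\ge v$ real polynomials of degree at most $M$ in $v$ variables have at most $(4eMk/v)^v$ strict sign patterns. If $k<2V$, then $K\le4^V$. Otherwise $y=\log K/(2V)$ satisfies $e^y\le Cy/\epsilon$, so $y\le2\log(C/\epsilon)$.

This bounds the covering numbers of the unit tensors. A grid on the radius extends the bound to the ball. ∎

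**Lemma C.5.** *There is a numerical $C_0\ge1$ with the following property. Let $|B'|,|B''|\in[1,2]$, $\rho=|B'-B''|>0$ and $Z\sim\gamma$. Then $\xi=\psi(s_{B'}(Z),s_{B''}(Z)-s_{B'}(Z))$ satisfies*
$$\mathbb Ee^{\xi/\rho}\le1+C_0\rho,\qquad\text{and hence}\qquad\mathbb E\xi\le C_0\rho^2.$$

*Proof.* Put $s=s_{B'}(Z)$, whose density is at most one. Write $h=s_{B''}(Z)-s=as+h'$, with $h'$ Gaussian and independent of $s$. Then $|a|\le\rho$, $|\mathbb Eh'|\le3\rho$ and $\mathrm{Var}(h')\le\rho^2$.

If $\rho\le1/12$, the event $|s|<6|h|$ implies $|h|\le2|h'|$ and $|s|<12|h'|$. Therefore
$$\mathbb Ee^{\xi/\rho}-1\le\mathbb E\big[24|h'|e^{2|h'|/\rho}\big]\le C\rho .$$
If $\rho>1/12$, then $\mathbb Ee^{|h|/\rho}\le C\le12C\rho$. ∎

**Lemma C.6.** *If $\delta$ is below a small constant, an independent sample of size $N$ from $\gamma$ lies outside $\mathcal K$ with probability at most $2Ne^{-\sqrt N/2}$.*

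*Proof.* Fix $O'$ and distinct $B',B''\in O'\Theta$, at distance $\rho\ge\delta$. With probability at least $3/4$, a Gaussian point has both scores in $[-8,8]$ and at least $\rho/4$ apart. By Hoeffding's inequality, (4) fails with probability at most $e^{-N/8}$. By Lemma C.5 and Markov's inequality, (5) fails with probability at most $e^{-N\rho}\le e^{-N\delta}$.

Lemma C.4 gives $|\Theta|^2\le\exp\{CN\delta^2\log(8/\delta)\}\le e^{N\delta/2}$ for small $\delta$. So regularity for $O'\Theta$ fails with probability at most $2e^{-N\delta/2}\le2e^{-\sqrt N/2}$. Average over $O'$, and apply Markov's inequality to the conditional failure probability given the sample. ∎
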